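# Where Exploration Ends: A Critical Temperature for Multi-Armed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a learner that sees one noisy reward per action can become an exact sampler of the Gibbs distribution of an unknown reward. We measure regret by the KL divergence between the law of the whole action sequence and an i.i.d. sequence from the target. This regret has a phase transition at $\beta\sigma=1$, where $\beta$ is the inverse temperature and $\sigma$ is the noise level.

For rewards that are linear in $d$ features ($d=k-1$ for $k$ arms), the optimal regret is $\big(\frac d2(\beta\sigma-1)_+^2+o(1)\big)\log T$, and it is bounded for all time when $\beta\sigma\le1$. For $\gamma$-Hölder rewards on $[0,1]^D$, the exponent jumps. Up to logarithms, the optimal regret is the noiseless rate $T^{(1-2\gamma/D)_+}$ when $\beta\sigma<1$, and the regression rate $T^{D/(2\gamma+D)}$ when $\beta\sigma>1$.

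In the linear case with $\beta\sigma\le1$, all but finitely many actions of our algorithm coincide with a true i.i.d. sequence. When $\beta\sigma>1$, this is possible only with a linear number of additional exploratory pulls.

## 1 INTRODUCTION

Molecular design, Bayesian computation and the fine-tuning of generative models all call for samples from a distribution $p\propto e^{\beta r}\mu$ whose reward $r$ is noisy and expensive to evaluate. Pedramfar and Ravanbakhsh (2025) formalized this as *multi-armed sampling*, in which every action is both a sample and a query. They showed that greedy sampling is nearly optimal, although the limit $\beta\to\infty$ is a bandit problem, where exploration is essential. They reconciled these facts by noting that their constants grow with $\beta$.

Later work sharpened and extended the rates (Ji et al., 2026; Wang et al., 2026; Pedramfar and Ravanbakhsh, 2026). In these results every fixed temperature behaves alike as $T\to\infty$, and regret never stops accumulating. Two questions remain. Can exploration literally end, so that the actions become true independent samples from $p$? And is there a definite temperature at which sampling starts to require exploration?

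The first may look impossible, because $r$ is never known exactly. But take $k$ arms, $\beta=1$ and centered standard Gumbel noise. If $x$ is an observation of arm $i$, then $e^{-x}$ is exponential with rate proportional to $e^{r_i}$. Pull each arm once and set its alarm to ring after time $e^{-x}$. Whenever an alarm rings, pull that arm and reset its alarm using the new observation. The alarms are independent Poisson processes, as in the Gumbel-max trick (Maddison et al., 2014). So all later actions are exactly i.i.d. from $p$: the estimation error has served as the sampling randomness.

We show that the general phenomenon is governed by a budget. A sample from $p$ reveals Fisher information $\beta^2$ about the reward, and its evaluation returns information $1/\sigma^2$. The process can sustain itself when $\beta\sigma\le1$. Related work is discussed in Appendix A.

### 1.1 Outline and Contributions

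1. We define sequence-level regret and relate it to policy-level regret, bandit regret and couplings (Theorem 1).
2. We find its exact asymptotic constant for linear rewards on arbitrary arm spaces. An explicit algorithm attains it for every subgaussian noise law (Theorems 2 and 4). The same argument gives the exact constant for policy-level regret.
3. We find the optimal exponent on both sides of the threshold for Hölder rewards of any smoothness and dimension (Theorems 3 and 5).
4. We show that the exploration needed for eventually exact sampling jumps from none to linear at $\beta\sigma=1$ (Theorem 6).

**Table 1: Optimal sequence-level regret.**

| Rewards | $\beta\sigma<1$ | $\beta\sigma=1$ | $\beta\sigma>1$ |
|---|---|---|---|
| $d$ linear features | $O(1)$ | $O(1)$ | $\sim\frac d2(\beta\sigma-1)^2\log T$ |
| Hölder, $\gamma>D/2$ | $O(1)$ | not determined | $\tilde\Theta(T^{D/(2\gamma+D)})$ |
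| Hölder, $\gamma\le D/2$ | $\tilde\Theta(T^{1-2\gamma/D})$ | not determined | $\tilde\Theta(T^{D/(2\gamma+D)})$ |

## 2 PROBLEM SETUP

The arms form a standard Borel space $\mathcal X$ with a base probability measure $\mu$. An environment assigns to each arm $a$ a distribution with mean $r(a)$. At time $t$, the policy chooses $a_t$ from the history $H_t$ and its own randomness. It then observes a fresh draw $x_t=r(a_t)+\varepsilon_t$ from that arm. The target is $p\propto e^{\beta r}\mu$. The policy knows $\beta$, $\sigma$ and the class of the environment, which is one of the following.

**Linear environments.** A bounded map $\phi:\mathcal X\to\mathbb R^d$ with $\operatorname{Cov}_\mu(\phi)\succ0$ is given. The reward is $r=b+\langle\theta,\phi\rangle$, where $(b,\theta)$ lies in a given ball $\Theta\subset\mathbb R^{d+1}$. The noise is $\sigma$-subgaussian with $\sigma>0$. Its law is unknown and may depend on the arm. We write $\nu_{b,\theta}$ for the environment with $N(0,\sigma^2)$ noise. The $k$-armed problem is the case where $\mu$ is uniform and $\phi$ lists the indicators of $k-1$ arms.

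Let $m(\vartheta)$ and $F(\vartheta)$ be the mean and covariance of $\phi$ under $p_\vartheta\propto e^{\langle\vartheta,\phi\rangle}\mu$. The *local coordinates at $\vartheta$* are
$$\xi=F(\vartheta)^{-1/2}(\phi-m(\vartheta)),\qquad q_u=e^{\langle u,\xi\rangle-\Lambda(u)}p_\vartheta\quad(u\in\mathbb R^d),$$
where $\Lambda$ normalizes $q_u$. Then $\nabla\Lambda(u)=\mathbb E_{q_u}\xi$, $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$. Since $\xi$ is bounded, the second and third derivatives of $\Lambda$ are bounded on $\mathbb R^d$.

**Hölder environments.** Here $\mathcal X=[0,1]^D$, $\mu$ is uniform and the noise is $N(0,\sigma^2)$. The reward lies in the usual Hölder ball of smoothness $\gamma>0$ and radius $R$. In particular $|r|\le R$, and on any cube of side $\ell$ the reward is within $O(\ell^\gamma)$ of a polynomial of degree less than $\gamma$.

Implied constants may depend on the class, $\beta$ and $\sigma$, but not on the environment within the class.

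## 3 NOTIONS OF REGRET

Let $\hat\pi_t$ be the law of $a_t$ given $H_t$. The cumulative policy-level regret of Pedramfar and Ravanbakhsh (2025) is $\mathcal{CPR}_T=\sum_{t\le T}\mathrm{KL}(\hat\pi_t\|p)$. It conditions on the rewards, so it measures how well $r$ has been estimated. A user of the samples cares about their joint law. We therefore define the *sequence-level regret*
$$\mathcal{QR}_T:=\mathrm{KL}\big(\operatorname{Law}(a_1,\dots,a_T)\,\big\|\,p^{\otimes T}\big).$$
It penalizes both bias and dependence.

Given a coupling of $(a_t)$ with an i.i.d. sequence $(a_t^*)$ from $p$, let $M_T=\#\{t\le T:a_t\ne a_t^*\}$. A policy is *eventually exact* in an environment if some coupling has $M_\infty<\infty$ almost surely.

We sometimes also allow *exploratory pulls*. These are queries whose rewards are observed but which do not count as samples. A policy has *sublinear exploration* if it makes at most $e(t)$ of them before its $t$-th sample, for a fixed function $e(t)=o(t)$. Unless stated otherwise, there are none.

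## 4 RELATION TO OTHER NOTIONS OF REGRET

**Theorem 1.** *For every policy and environment, the following hold.*

1. *$\mathcal{QR}_T$ is nondecreasing in $T$, and $\mathcal{QR}_T\le\mathbb E[\mathcal{CPR}_T]$.*
2. *For $k$ arms, let $\mathcal R_T^{\mathrm{MAB}}$ be the bandit regret and $\mathsf H$ the entropy. Then*
$$\mathcal{QR}_T=\beta\,\mathbb E[\mathcal R_T^{\mathrm{MAB}}]-\mathsf H(a_1,\dots,a_T)-T\log\max_ip_i.$$
3. *Some coupling has $\mathbb E M_T\le\sqrt{T\,\mathcal{QR}_T/2}$ for all $T$.*
4. *If $\sup_T\mathcal{QR}_T<\infty$, then the policy is eventually exact.*

*Proof.* The chain rule gives $\mathcal{QR}_T=\sum_{t\le T}\mathbb E\,\mathrm{KL}(\operatorname{Law}(a_t\mid a_{<t})\|p)$, and convexity gives (1). Claim (2) follows from $\log(\max_ip_i/p_a)=\beta(\max_ir_i-r_a)$.

For the rest, we use the sequential coupling of Marton (1986). Cut time into segments. On each segment, maximally couple the conditional law of the actions, given the earlier actions, with the product law. By Pinsker's and Jensen's inequalities, the segment $(s,t]$ contains a mismatch with probability at most $\sqrt{(\mathcal{QR}_t-\mathcal{QR}_s)/2}$.

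Unit segments and Cauchy–Schwarz give (3). For (4), choose endpoints $T_i$ with $\mathcal{QR}_\infty-\mathcal{QR}_{T_i}\le4^{-i}$ and apply Borel–Cantelli. ∎

By (2), $\mathcal{QR}_T/\beta$ is an entropy-regularized bandit regret. It tends to the expected bandit regret as $\beta\to\infty$.

## 5 LOWER BOUNDS

**Theorem 2.** *Let $A\subseteq\Theta$ have positive Lebesgue measure. For all policies with sublinear exploration, even ones that depend on $T$,*
$$\liminf_{T\to\infty}\sup_{(b,\theta)\in A}\frac{\mathcal{QR}_T(\nu_{b,\theta})}{\log T}\ge\frac d2(\beta\sigma-1)_+^2,\qquad
\liminf_{T\to\infty}\sup_{(b,\theta)\in A}\frac{\mathbb E[\mathcal{CPR}_T(\nu_{b,\theta})]}{\log T}\ge\frac d2\beta^2\sigma^2.$$
*For a fixed policy, the same constants bound the upper limits from below at almost every $(b,\theta)$.*

The proof, in Appendix C, compares three distributions: the target, the law of $a_t$ given the past actions, and a Bayesian prediction of $a_t$ from those actions. Summed over time, the divergence between the first and third is at least about $\frac d2\beta^2\sigma^2\log T$, because estimation is hard. The divergence between the second and third is a mutual information, which is at most about $\frac d2\log T$. A form of the triangle inequality for the square roots then produces $(\beta\sigma-1)^2$.

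**Theorem 3.** *Over Hölder environments, the minimax value of $\mathcal{QR}_T$ is $\Omega(T^{1-2\gamma/D})$ for every $\sigma\ge0$. If $\beta\sigma>1$, it is $\Omega(T^{D/(2\gamma+D)})$.*

The proof is in Appendix D.

## 6 OPTIMAL ALGORITHMS

Multiplying the observations by $\beta$ replaces $(\beta,r,\sigma)$ by $(1,\beta r,\beta\sigma)$. **We use this normalization in the algorithm and in Appendices B–G.**

Greedy sampling adds estimation noise on top of sampling noise. Algorithm 1 substitutes one for the other. It works in consecutive blocks $B_j$ of length $n_j=\lceil\exp(j^{1/3})\rceil$.

> **Algorithm 1: Noise-Recycling Sampling**
>
> Sample blocks $B_1$ and $B_2$ from $\mu$. For $j=2,3,\dots$, generate $B_{j+1}$ as follows.
>
> 1. Fit $(\hat b,\hat\theta)$ by least squares on $B_1,\dots,B_{j-1}$, over the points within distance 1 of $\Theta$. Let $\xi,q_u,\Lambda$ be the local coordinates at $\hat\theta$. Put $\hat\varepsilon_t=x_t-\hat b-\langle\hat\theta,\phi(a_t)\rangle$.
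> 2. Let $g=\frac1{n_j}\sum_{t\in B_j}\hat\varepsilon_t\xi(a_t)$. Let $\hat V$ be $\frac1{n_{j-1}}\sum_{t\in B_{j-1}}\hat\varepsilon_t^2\xi(a_t)\xi(a_t)^\top$ with its eigenvalues clipped to $[0,\sigma^2]$.
> 3. Put $n=n_{j+1}$, $N=(1+1/j)n$ and $\kappa=\min\big\{1,\sqrt{jn_j/((j+1)\sigma^2N)}\big\}$. Set
> $$u_0=\kappa g+\zeta,\qquad \zeta\sim N\Big(0,\ \tfrac1NI-\tfrac{\kappa^2}{n_j}\hat V\Big).$$
> 4. For $i=0,\dots,n-1$, play $a\sim q_{u_i}$ and set
> $$u_{i+1}=u_i-\frac{\xi(a)-\nabla\Lambda(u_i)}{N-i}.$$

The covariance of $\zeta$ is at least $I/((j+1)N)$, so Step 3 is well defined. When $\kappa=1$, the vector $u_0$ is distributed approximately as the feature mean of a pool of $N$ true samples. Step 4 imitates drawing from that pool without replacement, by moving away from each action just played. If the noise is too large, $g$ must be shrunk to have the right variance, and the resulting bias causes the regret.

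**Theorem 4.** *In every linear environment, Algorithm 1 satisfies*
$$\mathcal{QR}_T\le\frac d2(\beta\sigma-1)_+^2\log T+O(1),\qquad \mathbb E[\mathcal{CPR}_T]=O(\log^4T).$$
*Its greedy variant, which sets every $u_i=0$, satisfies $\mathbb E[\mathcal{CPR}_T]\le\frac d2\beta^2\sigma^2\log T+O(1)$.*

The proof is in Appendix E. The lower bounds and experiments of Pedramfar and Ravanbakhsh (2025) use $\beta=\sigma=1$. That setting is exactly critical, and its sequence-level regret is bounded.

For Hölder rewards, we recycle the noise separately in many small cubes.

**Theorem 5.** *Over Hölder environments with $\beta\sigma<1$, there is a horizon-free policy with $\mathcal{QR}_T=O(1)$ if $\gamma>D/2$, and $\mathcal{QR}_T=\tilde O(T^{1-2\gamma/D})$ otherwise. For every value of $\beta\sigma$, there is one with $\mathcal{QR}_T=\tilde O(T^{D/(2\gamma+D)})$.*

The policy and the proof are in Appendix F. The first bound in Theorem 3 holds even when $\sigma=0$, so noise below the threshold does not affect the exponent.

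## 7 FROM EXACT SAMPLING TO EXPLORATION

**Theorem 6.**

1. *If $\beta\sigma\le1$, Algorithm 1 is eventually exact in every linear environment, with no exploratory pulls. The same holds for the policy of Theorem 5 in Hölder environments with $\beta\sigma<1$ and $\gamma>D/2$.*
2. *Let $\beta\sigma>1$, and fix any policy with sublinear exploration. For almost every $(b,\theta)$, no coupling in $\nu_{b,\theta}$ has $M_T/\sqrt T\to0$ in probability. Algorithm 1 admits a coupling with $\mathbb EM_T=O(\sqrt{T\log T})$.*
3. *With $\lceil\beta^2\sigma^2\rceil-1$ exploratory pulls per sample, there is a policy that is eventually exact in every linear environment.*

The proof is in Appendix G.

**Remark.** These results concern fixed $\beta$ and large $T$. The implied constants may be exponential in $\beta$ times the reward range. We do not claim that the learner can recognize its last mismatch, or that the Hölder policy is computationally efficient. The Hölder rate at $\beta\sigma=1$ remains open.

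## References

- Andrieu, C. and Roberts, G. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. arXiv:1904.12053.
- Berthet, P. and Mason, D. (2006). Revisiting two strong approximation results of Dudley and Philipp. arXiv:math/0612701.
- Brown, L., Carter, A., Low, M. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32.
- Ceperley, D. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* 110.
- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.
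- van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* 60.
- Hu, F. and Zhang, L.-X. (2004). Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. *Ann. Statist.* 32.
- Hu, F., Rosenberger, W. and Zhang, L.-X. (2006). Asymptotically best response-adaptive randomization procedures. *J. Statist. Plann. Inference* 136.
- Ji, K., Zhao, Q., Zhao, H., Di, Q. and Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Maddison, C., Tarlow, D. and Minka, T. (2014). A* sampling. *NeurIPS*.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* 32.
- Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.
- Pedramfar, M. and Ravanbakhsh, S. (2025). Multi-armed sampling problem and the end of exploration. arXiv:2507.10797.
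- Pedramfar, M. and Ravanbakhsh, S. (2026). The tilted sampling problem: Optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908.
- Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. arXiv:1608.01824.
- Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* 30.
- Wang, Z., Hong, H. and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Zaitsev, A. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.

## A RELATED WORKS

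### A.1 KL-regularized bandits

Zhao et al. (2025) obtained logarithmic policy-level regret using optimism. For $k$ arms and unit noise, Ji et al. (2026) proved bounds $\tilde O(\beta^2k\log^2T)$ and $\Omega(\beta^2k\log T)$ in our normalization. Pedramfar and Ravanbakhsh (2026) treat general function classes and posterior sampling. The crossover in the last two works occurs at a temperature that depends on $T$.

### A.2 Sampling with noisy evaluations

Noise need not cause bias. This is known from the penalty method (Ceperley and Dewing, 1999), pseudo-marginal chains (Andrieu and Roberts, 2009) and Bernoulli factories (Dughmi et al., 2017; Chen et al., 2026). These methods return dependent samples, or make queries that are not themselves samples. In our setting the queries must be the samples.

### A.3 Comparison of experiments

Comparing Fisher informations to decide whether one experiment can simulate another is Le Cam's idea. It is closely related to sample amplification (Axelrod et al., 2020). Density estimation on an interval is asymptotically equivalent to white noise above smoothness $1/2$ (Nussbaum, 1996; Brown et al., 2004). We borrow localization and Poissonization from that literature. For $D=1$, the second error term in Appendix F matches the rate of Ray and Schmidt-Hieber (2018).

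Those works convert a given data set once. Our conversion is causal, and its output is the design for the next input.

### A.4 Adaptive designs and universal coding

Hu et al. (2006) proved a Cramér–Rao bound for allocation proportions in clinical trials, which is the closest precursor of Theorem 6(2). Negative feedback on past allocations appears in Hu and Zhang (2004). For two arms, their variance formula gives the greedy rule $1+2\beta^2\sigma^2$ times the i.i.d. variance, which is why we depart from greedy sampling. The almost-everywhere form of Theorem 2 is modeled on Rissanen (1984).

## B USEFUL LEMMAS

The first lemma is the coupling inequality of Zaitsev (1987), as stated in Berthet and Mason (2006, (1.1)).

**Lemma 1.** *Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $B$. For each $\delta>0$, there is a coupling of $S$ with a centered Gaussian $G$ of the same covariance such that*
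$$\mathbb P(|S-G|>\delta)\le C_de^{-c_d\delta/B}.$$

A centered compound Poisson sum with jumps bounded by $B/2$ is a weak limit of such sums, with converging covariances. Taking a weak limit of the couplings extends the lemma to that case.

The second lemma is a local form of the variational formula for Rényi divergence (van Erven and Harremoës, 2014).

**Lemma 2.** *Fix local coordinates and $\lambda\in(0,1)$. For small $\epsilon$, all $|h|\le\epsilon$ and all probability measures $P,\bar P$,*
$$\lambda\,\mathrm{KL}(P\|q_h)+(1-\lambda)\,\mathrm{KL}(P\|\bar P)\ge\frac{\lambda(1-\lambda)}2(1-O(\epsilon))\min\{|\mathbb E_{\bar P}\xi-\nabla\Lambda(h)|^2,\epsilon^2\}.$$

*Proof.* Let $\Delta$ be $\mathbb E_{\bar P}\xi-\nabla\Lambda(h)$, scaled down to norm $\epsilon$ if it is longer. Put $f=1-\lambda\langle\Delta,\xi-\nabla\Lambda(h)\rangle>0$ and $w=(1-\lambda)/\lambda$. The Donsker–Varadhan inequality gives
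$$\mathrm{KL}(P\|q_h)\ge-w\,\mathbb E_P\log f-\log\mathbb E_{q_h}f^{-w},\qquad \mathrm{KL}(P\|\bar P)\ge\mathbb E_P\log f-\log\mathbb E_{\bar P}f.$$
The terms $\mathbb E_P\log f$ cancel in the weighted sum. We have $-\log\mathbb E_{\bar P}f\ge\lambda|\Delta|^2$. Since $\nabla^2\Lambda(h)=I+O(\epsilon)$, Taylor expansion gives
$$\log\mathbb E_{q_h}f^{-w}\le\tfrac{w(w+1)}2\lambda^2|\Delta|^2(1+O(\epsilon))=\tfrac{1-\lambda}2|\Delta|^2(1+O(\epsilon)).$$
Combining these bounds proves the claim. ∎

## C PROOF OF THEOREM 2

Take a Lebesgue density point $(b_0,\theta_0)$ of $A$, with reward $r_0$, and use local coordinates at $\theta_0$. Each linear reward can be written uniquely as $r_0+c+\langle h,\xi\rangle$, and its target is $q_h$.

Fix a small $\epsilon>0$. For small $\delta$, the law $N(0,\delta^2I_{d+1})$ gives mass at least $1-\epsilon$ to the pairs $(c,h)$ that correspond to $A$ and have $|h|\le\epsilon$. By Fubini's theorem, we can fix $c$ so that the section $A_c$ of this set has mass at least $1-\epsilon$ under $\Gamma=N(0,\delta^2I_d)$.

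Let $h$ have the prior $\Pi=\Gamma(\cdot\mid A_c)$, and define
$$\mathcal D_t=\Big\{\sum_{i<t}\xi(a_i)\xi(a_i)^\top\preceq(1+\sqrt\epsilon)\,tI\Big\}.$$
Below, $o_\epsilon(1)$ tends to zero with $\epsilon$.

**Lemma 3.** *For all large $t$, uniformly over policies and $H_t$-measurable vectors $z$,*
$$\mathbb E_\Pi\min\{t|z-\nabla\Lambda(h)|^2,\epsilon^{-1/2}\}\ge d\sigma^2\,\mathbb P_\Pi(\mathcal D_t)-o_\epsilon(1).$$

*Proof.* On $\{|h|\le\epsilon\}$, the map $\nabla\Lambda$ has a $(1+O(\epsilon))$-Lipschitz inverse. Extend this inverse to $\mathbb R^d$ by Kirszbraun's theorem, and let $\hat h$ be the image of $z$. It suffices to prove the bound for $X=\min\{t|\hat h-h|^2,\epsilon^{-1/2}\}$.

Under $\Gamma$, the posterior given $H_t$ is Gaussian with precision $\delta^{-2}I+\sigma^{-2}\sum\xi\xi^\top$, where the sum covers all pulls. Exploratory pulls contribute $o(t)$. So on $\mathcal D_t$, for large $t$, the posterior covariance is at least $\sigma^2I/((1+2\sqrt\epsilon)t)$. Anderson's lemma then gives $\mathbb E_\Gamma[X\mid H_t]\ge d\sigma^2-o_\epsilon(1)$ on $\mathcal D_t$.

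Finally, $\mathbb P_\Gamma(\mathcal D_t)\ge(1-\epsilon)\mathbb P_\Pi(\mathcal D_t)$ and $\mathbb E_\Pi X\ge\mathbb E_\Gamma X-\sqrt\epsilon$. ∎

*Proof of Theorem 2.* In proving either bound, we may assume $\sup_A\mathcal{QR}_T=O(\log T)$ along the horizons considered, by Theorem 1(1).

Under i.i.d. sampling from $q_h$, the event $\mathcal D_t^c$ has probability exponentially small in $t$, because $\mathbb E_{q_h}\xi\xi^\top=I+O(\epsilon)$. Now use the inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. It shows that $\mathbb P_\Pi(\mathcal D_t)\to1$, uniformly over $\log^2T\le t\le T$.

Apply Lemma 2 with $P=\operatorname{Law}(a_t\mid a_{<t},h)$ and $\bar P=\operatorname{Law}(a_t\mid a_{<t})$. Apply Lemma 3 with $z=\mathbb E_{\bar P}\xi$, noting that $t\epsilon^2\ge\epsilon^{-1/2}$ for large $t$. Summing over $\log^2T\le t\le T$ gives
$$\lambda\,\mathbb E_\Pi\mathcal{QR}_T+(1-\lambda)\,\mathsf I(h;a_1,\dots,a_T)\ge\frac{\lambda(1-\lambda)}2\big(d\sigma^2-o_\epsilon(1)-o(1)\big)\log T,$$
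where $\mathsf I$ denotes mutual information.

The laws of the history under $h$ and $h'$ have divergence $O(T|h-h'|^2)$. Compare each of them with the uniform mixture over a $T^{-1/2}$-net of $\{|h|\le\epsilon\}$. This bounds the mutual information by $\frac d2\log T+O(1)$.

Letting $T\to\infty$ and then $\epsilon\to0$, we obtain the constant $\frac d2(1-\lambda)(\sigma^2-1/\lambda)$. For $\sigma>1$, the choice $\lambda=1/\sigma$ gives $\frac d2(\sigma-1)^2$. For policy-level regret, take $P=\bar P=\hat\pi_t$ instead, and let $\lambda\to0$ last.

Suppose the almost-everywhere claim failed. Then a smaller constant would be an upper bound for all $T\ge T_0$ on some set of positive measure, contradicting what we have just proved. ∎

## D PROOF OF THEOREM 3

Fix a smooth $g$, compactly supported in $(0,1)^D$, with $\int g=0$ and $\int g^2=1$. Divide $[0,1]^D$ into $k=\ell^{-D}$ cubes with corners $z_i$. Put
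$$g_i(a)=\tau g((a-z_i)/\ell),\qquad r_\omega=\sum_i\omega_ig_i\quad(\omega\in\{0,1\}^k).$$
These rewards lie in the Hölder ball if $\tau/\ell^\gamma$ is below a small constant. The target $p_\omega$ has density $1+r_\omega+O(\tau^2)$.

**The first bound.** Take $1/\ell=\lceil(2T)^{1/D}\rceil$ and $\tau\asymp\ell^\gamma$, and let $\omega$ be uniform. Given $a_{<t}$, let $\omega'$ be $\omega$ with the coordinates of all unvisited cubes flipped. Then $\omega$ and $\omega'$ have equal posterior probability, and they give the same conditional law $P$ of $a_t$.

At least half of the cubes are unvisited, so $\mathrm{TV}(p_\omega,p_{\omega'})=\Omega(\tau)$. Pinsker's inequality gives
$$\mathrm{KL}(P\|p_\omega)+\mathrm{KL}(P\|p_{\omega'})\ge\mathrm{TV}(p_\omega,p_{\omega'})^2=\Omega(\tau^2).$$
Summing over $t$ gives $\Omega(T\tau^2)=\Omega(T^{1-2\gamma/D})$.

**The second bound.** Take $1/\ell=\lceil T^{1/(2\gamma+D)}\rceil$. Define $\tau$ by $T\tau^2/2=vk$, where the constant $v>0$ is small enough for the Hölder constraint. Suppose that $\max_\omega\mathcal{QR}_T=o(k)$ along some sequence of horizons and policies.

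Let $N$ be an independent Poisson variable with mean $T/2$. Let $\mathbb P_\omega$ be the joint law of $N$ and the history through time $N\wedge T$. Write $\omega^i$ for $\omega$ with coordinate $i$ flipped. We bound the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})$ over $(\omega,i)$ in two ways.

*From below.* Extend $a_1,\dots,a_T$ by independent draws from $p_\omega$. The first $N$ terms form a point process whose divergence from the Poisson process of intensity $Tp_\omega/2$ is at most $\mathcal{QR}_T$. The Poisson process is independent across cubes, so the divergences of the $k$ restrictions sum to $o(k)$. Hence, for all but an $o(1)$ fraction of the pairs $(\omega,i)$, the restriction to cube $i$ has divergence $o(1)$ under both $\omega$ and $\omega^i$.

Under the Poisson law, the sum of $g_i$ over the points has mean $\omega_iv+o(1)$, variance $v+o(1)$ and jumps $O(\tau)$. It therefore tends to $N(\omega_iv,v)$, uniformly in $(\omega,i)$. Since $\mathbb P(N>T)\to0$, the statistic $\sum_{t\le N\wedge T}g_i(a_t)$ has the same limit for the pairs above. By data processing and the weak lower semicontinuity of KL divergence, the average is at least
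$$\mathrm{KL}(N(0,v)\|N(v,v))-o(1)=v/2-o(1).$$

*From above.* The chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})=\frac1{2\sigma^2}\sum_{t\le T}\mathbb P(N\ge t)\,\mathbb E_\omega\sum_ig_i(a_t)^2.$$
The function $\sum_ig_i^2$ is $O(\tau^2)$ and has integral $\tau^2$. Also,
$$\sum_{t\le T}\mathrm{TV}(\operatorname{Law}(a_t),p_\omega)\le\sqrt{T\,\mathcal{QR}_T/2}=o(T).$$
So the sum over $i$ is at most $(1+o(1))T\tau^2/(4\sigma^2)$, and the average is at most $v/(2\sigma^2)+o(1)$.

The two bounds contradict each other when $\sigma>1$. ∎

## E PROOF OF THEOREM 4

In this appendix and the next, $n=n_{j+1}$, and $\tilde O$ hides powers of $j\asymp\log^3n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Let $\mathcal F_j$ be generated by the blocks of actions through $B_j$ and the observations through $B_{j-1}$. The actions in $B_j$ do not use the observations in $B_j$. So, given $\mathcal F_j$, the noises in $B_j$ are independent and centered.

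Let $v(a)\le\sigma^2$ be the noise variance of arm $a$, and put
$$t_j=n_1+\dots+n_j,\qquad V_j=\frac1{n_j}\sum_{t\in B_j}v(a_t)\xi(a_t)\xi(a_t)^\top.$$
Write $r-\hat b-\langle\hat\theta,\phi\rangle=c+\langle h,\xi\rangle$, so that $p=q_h$. Then
$$\bar u:=\mathbb E[u_0\mid\mathcal F_j]=\frac\kappa{n_j}\sum_{t\in B_j}\big(c+\langle h,\xi(a_t)\rangle\big)\xi(a_t).\tag{1}$$
The constraint in Step 1 makes $c,h,\xi$ and $\bar u$ uniformly bounded.

Given $\mathcal F_j$, the sequence $(u_i)$ is a martingale with increments $O(j/n)$, and $u_0-\bar u$ is $O(n^{-1/2})$-subgaussian. Hence, whatever the past,
$$u_i-\bar u\ \text{ is }\ \tilde O(n^{-1/2})\text{-subgaussian for }0\le i\le n.\tag{2}$$

**Lemma 4.** *There is an event $\mathcal G_j\in\mathcal F_j$ of overwhelming probability on which*
$$h=\tilde O(n^{-1/2}),\qquad\bar u=\kappa h+\tilde O(n^{-1}),\qquad\hat V=V_j+\tilde O(n^{-1/2}).$$
*Moreover, $\mathbb E|h|^2\le d\sigma^2/t_{j-1}+\tilde O(n^{-3/2})$. The claims about $h$ also hold for the greedy variant.*

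*Proof.* All pathwise estimates below hold w.o.p. Let $\xi^*$ be the feature map in local coordinates at the true $\theta$. Put $\psi=(1,\xi^*)$, so that $\mathbb E_p\psi\psi^\top=I$.

*A first rate.* By (2), all $u_i$ in a block are bounded, so the distributions played have $\mu$-density bounded below. By Azuma's inequality, $\sum_{t\in B_{j-1}}\psi\psi^\top$ has least eigenvalue $\Omega(n)$. The martingale $\sum_{t\le t_{j-1}}\varepsilon_t\psi(a_t)$ is $\tilde O(\sqrt n)$. So the unconstrained least-squares error is $\tilde O(n^{-1/2})$, the constraint is inactive, and $c,h=\tilde O(n^{-1/2})$.

*Block averages.* By (1) and (2), every distribution played in $B_{j+1}$ is now within $\tilde O(n^{-1/2})$ of $p$ in total variation. This applies to every block. Azuma's inequality shows that the block average of any fixed bounded function is within $\tilde O(n^{-1/2})$ of its $p$-mean. Also $\|\xi-\xi^*\|_\infty=\tilde O(n^{-1/2})$. Substituting in (1) gives the claim about $\bar u$.

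The same estimates, with Bernstein's inequality for $\varepsilon_t^2-v(a_t)$, put both $V_j$ and the unclipped $\hat V$ within $\tilde O(n^{-1/2})$ of $V=\mathbb E_p[v\,\xi^*\xi^{*\top}]$. Clipping is the Frobenius projection onto $\{0\preceq W\preceq\sigma^2I\}$. This set contains $V$, so clipping preserves the estimate.

*The second moment.* The blocks with index below $j/8$ have total length $\tilde O(\sqrt n)$. Every later block has length $\Omega(\sqrt n)$, so its failure probability is negligible in $n$. Therefore $\sum_{t\le t_{j-1}}\psi\psi^\top=t_{j-1}I+\tilde O(\sqrt n)$, and
$$h=-\frac1{t_{j-1}}\sum_{t\le t_{j-1}}\varepsilon_t\xi^*(a_t)+\tilde O(n^{-1}).$$
The last sum has second moment at most $\sigma^2\mathbb E\sum_t|\xi^*(a_t)|^2=d\sigma^2t_{j-1}+\tilde O(\sqrt n)$. Since $h$ is bounded, the exceptional event contributes negligibly to $\mathbb E|h|^2$. The argument for $h$ is unchanged when $u_i\equiv0$. ∎

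**Lemma 5.** *Let $\mathbf a$ be the actions in $B_{j+1}$. On $\mathcal G_j$,*
$$\mathrm{KL}\big(\operatorname{Law}(\mathbf a\mid\mathcal F_j)\,\|\,p^{\otimes n}\big)\le\frac n2(1-\kappa)^2|h|^2+\tilde O(n^{-1/2}).$$

*Proof.* Condition on $\mathcal F_j$ throughout. Each $u_i$ is a function of $u_0$ and the earlier actions of the block. So the divergence equals
$$\sum_{i<n}\mathbb E\,\mathrm{KL}(q_{u_i}\|q_h)-\mathsf I(u_0;\mathbf a).\tag{3}$$
Put $L=\log\frac N{N-n}=\log(j+1)$. We show that each of the two terms contains $\frac d2L$, so that this part cancels.

*The first term.* By Lemma 4,
$$\operatorname{Cov}(u_0)=\tfrac1NI+\tfrac{\kappa^2}{n_j}(V_j-\hat V)=\tfrac1N\big(I+\tilde O(n^{-1/2})\big).\tag{4}$$
The increment $u_{i+1}-u_i$ has conditional covariance $\nabla^2\Lambda(u_i)/(N-i)^2$, and $\nabla^2\Lambda(u)=I+O(|u|)$. With (2), this gives
$$\mathbb E|u_i-\bar u|^2=\frac dN+\sum_{l<i}\frac d{(N-l)^2}+\tilde O(n^{-3/2})=\frac d{N-i}+\tilde O(n^{-3/2}).\tag{5}$$
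Since $\mathrm{KL}(q_u\|q_h)=\frac12|u-h|^2+O(|u|^3+|h|^3)$, we get
$$\sum_{i<n}\mathbb E\,\mathrm{KL}(q_{u_i}\|q_h)=\frac n2(1-\kappa)^2|h|^2+\frac d2L+\tilde O(n^{-1/2}).\tag{6}$$

*The initial entropy.* Write $u_0=\bar u+S+\zeta$, where $S=\frac\kappa{n_j}\sum_{t\in B_j}\varepsilon_t\xi(a_t)$. Truncate the noises at $\log n$ and recenter them. This changes $S$ negligibly in $L^2$. It also changes the matching Gaussian negligibly, as one sees by taking a Gaussian pair with the same joint covariance.

Apply Lemma 1 with $\delta=\log^3n/n$, and use Cauchy–Schwarz on the failure event. We obtain a centered Gaussian $G$ with the covariance of $S$ and $\mathbb E|S-G|^2=\tilde O(n^{-2})$. Let $\mathsf H$ now denote differential entropy. By convexity of KL divergence,
$$\mathsf H(G+\zeta)-\mathsf H(S+\zeta)=\mathrm{KL}(S+\zeta\,\|\,G+\zeta)\le\tfrac{(j+1)N}2\,\mathbb E|S-G|^2=\tilde O(n^{-1}).$$
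With (4), this gives
$$\mathsf H(u_0)\ge\tfrac d2\log\tfrac{2\pi e}N-\tilde O(n^{-1/2}).\tag{7}$$

*The remaining entropy.* For a fixed action, the map $u_i\mapsto u_{i+1}$ is the gradient of a smooth strongly convex function. It is therefore a diffeomorphism, with Jacobian $I+\nabla^2\Lambda(u_i)/(N-i)$. Changing variables gives
$$\mathsf H(u_n\mid\mathbf a)-\mathsf H(u_0\mid\mathbf a)=\sum_{i<n}\mathbb E\log\det\Big(I+\frac{\nabla^2\Lambda(u_i)}{N-i}\Big)=dL+\tilde O(n^{-1/2}).$$
By (5) and the maximum-entropy property of the Gaussian,
$$\mathsf H(u_n\mid\mathbf a)\le\mathsf H(u_n)\le\tfrac d2\log\tfrac{2\pi e}{N-n}+\tilde O(n^{-1/2}).$$
Together with (7), these give
$$\mathsf I(u_0;\mathbf a)=\mathsf H(u_0)-\mathsf H(u_0\mid\mathbf a)\ge\tfrac d2L-\tilde O(n^{-1/2}).$$
Substitute this and (6) in (3). ∎

*Proof of Theorem 4.* Outside $\mathcal G_j$, the first term of (3) is $O(n)$, by (2) and the bound on $\nabla^2\Lambda$. So these events contribute negligibly. Any fixed number of initial blocks costs $O(1)$.

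The errors $\tilde O(n_j^{-1/2})$ are summable over $j$. The chain rule, convexity and Lemmas 4 and 5 therefore give
$$\mathcal{QR}_{t_J}\le O(1)+\frac d2\sum_{2\le j<J}\sigma^2(1-\kappa_j)^2\frac{n_{j+1}}{t_{j-1}}.$$
We have $n_{j+1}/n_j=1+O(j^{-2/3})$ and $n_j/t_j=O(j^{-2/3})$. Consequently,
$$\sigma^2(1-\kappa_j)^2=(\sigma-1)_+^2+O(j^{-2/3}),\qquad\frac{n_{j+1}}{t_{j-1}}=\log\frac{t_{j+1}}{t_j}+O(j^{-4/3}).$$
Each summand is thus $(\sigma-1)_+^2\log(t_{j+1}/t_j)+O(j^{-4/3})$, and the sum is $(\sigma-1)_+^2\log t_J+O(1)$. Take the least $J$ with $t_J\ge T$. Then $t_J=O(T)$, which proves the first bound.

By convexity, the expected policy-level regret of a block is at most the expectation of the first term of (3). By (6), this is $O(\log j)$, and there are $O(\log^3T)$ blocks. For the greedy variant, a block costs $\frac n2\mathbb E|h|^2+\tilde O(n^{-1/2})$, and the summation above applies with $\kappa_j=0$. ∎

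## F PROOF OF THEOREM 5

First let $\sigma<1$. Fix $\rho\in(\sigma,1)$ and $\eta\in(0,1/4)$ with $\sigma^2\le(1-2\eta)\rho^2$. Let $\mathcal P$ be the space of polynomials of degree less than $\gamma$, and let $d$ now denote its dimension.

Blocks are indexed from a large constant $j_0$ and have random lengths of order $n_j$. Let $\mathcal C_j$ be the partition into dyadic cubes $U$ with $j\le n_j|U|<2^Dj$. Each cube of $\mathcal C_{j+1}$ is a cube of $\mathcal C_j$ or a dyadic child of one.

**Regular configurations.** Fix $U\in\mathcal C_j$ and an intensity $\lambda=n_je^f$ with $|f|\le R+1$. Let $Q$ be the law of the Poisson process on $U$ with this intensity. Call a configuration $\omega$ *regular* if
$$\Big|\sum_{a\in\omega\cap U'}w(a)^2-\int_{U'}w^2\lambda\Big|\le\eta\int_{U'}w^2\lambda$$
for every child $U'$ of $U$ and every $w\in\mathcal P$. A regular configuration has $\Theta(j)$ points.

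Norms on $\mathcal P$ are equivalent. So an $L^2(\lambda)$-orthonormal basis of $\mathcal P$, on $U$ or on a child, has supremum norm $O(j^{-1/2})$. By Bernstein's inequality, the probability of irregularity is $e^{-\Omega(j)}$, which is negligible. This remains true for a Poisson process whose intensity is within a factor $1\pm\eta/2$ of $\lambda$.

Let $Q^\circ$ be $Q$ conditioned on regularity. Let $\xi$ be the vector of orthonormal basis functions on $U$, and put
$$S(\omega)=\sum_{a\in\omega}\xi(a)-\int_U\xi\lambda.$$
Under $Q$, the vector $S$ has mean zero and covariance $I$. The next lemma uses the slack $\rho<1$ to remove the first-order error of a Gaussian approximation.

**Lemma 6.** *There is a coupling of $\omega\sim Q^\circ$ and $G\sim N(0,I)$ such that $\mathbb E[G\mid\omega]-\rho S(\omega)$ is negligible in $L^2$.*

*Proof.* Put $c=\sqrt{\pi/2}\,\rho/(1-\rho)$ and $\delta=1/(2c\sqrt d)$. Apply Lemma 1 under $Q$, and replace $\omega$ by a draw from $Q^\circ$ whenever it is irregular. In this first coupling, $\mathbb P(|S-G|>\delta)=e^{-\Omega(\sqrt j)}$, which is negligible.

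Let $e(\omega)$ be $\mathbb E[(S-G)\mathbf 1\{|S-G|\le\delta\}\mid\omega]$ minus its mean. Then $\mathbb Ee=0$ and $|e|\le2\delta$. The discarded part of $S-G$ is negligible in $L^2$, and $\mathbb E_{Q^\circ}S$ is negligible. So $\mathbb E[G\mid\omega]=S-e$, up to a negligible error.

Define a second coupling by the density $1+c\langle e(\omega),\operatorname{sgn}G\rangle$ with respect to $Q^\circ\otimes N(0,I)$, where signs are taken coordinatewise. This density is nonnegative and has the right marginals. Under it, $\mathbb E[G\mid\omega]=\frac\rho{1-\rho}e$.

Mix the two couplings with weights $\rho$ and $1-\rho$. The terms in $e$ cancel. ∎

**The policy.** Block $B_j$ consists of one regular configuration in each cube of $\mathcal C_j$, with all its points played in uniformly random order. In the first two blocks, the configurations are drawn independently from $Q^\circ$ with $f=0$. Each later block $B_{j+1}$ is generated as follows.

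1. Using $B_{j-1}$, fit a polynomial in $\mathcal P$ by least squares on each dyadic cube of side $\asymp n^{-1/(2\gamma+D)}$. Call the resulting function $\hat r_j$. Round it to a countable grid, with error at most $1/n$, so that couplings can be chosen measurably. Replace it by $0$ if $\|\hat r_j\|_\infty>R+1$.
2. In each $U\in\mathcal C_{j+1}$, use the intensity $\lambda=ne^{\hat r_j}$. With sums over the points of $B_j$ in $U$, put
$$W=\sum\xi(a_t)\xi(a_t)^\top,\qquad\tilde h=W^{-1}\sum\big(x_t-\hat r_j(a_t)\big)\xi(a_t).$$
3. If $\sigma^2W^{-1}\preceq\rho^2I$, put $y=(\tilde h+\zeta)/\rho$ with $\zeta\sim N(0,\rho^2I-\sigma^2W^{-1})$. Otherwise draw $y\sim N(0,I)$.
4. Draw the configuration in $U$ from the law of $\omega$ given $G=y$ in Lemma 6.

Given $\mathcal F_j$, the new configurations are independent across cubes. Regularity of $B_j$ always keeps the least eigenvalue of $W$ above a positive constant.

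**Accuracy of the fit.** On a cube $U_0$ used in Step 1, regularity gives $\sum w(a_t)^2\asymp n|U_0|\,\|w\|_\infty^2$ for all $w\in\mathcal P$. The projection of the Taylor remainder therefore has supremum norm $O(n^{-\gamma/(2\gamma+D)})$. The projection of the noise obeys the same bound, multiplied by a $\chi_d$ variable.

So, w.o.p., both $\hat r_{j-1}$ and $\hat r_j$ are uniformly within
$$\epsilon_1=\tilde O(n^{-\gamma/(2\gamma+D)})$$
of $r$. Call this event $\mathcal G_j$, and note that it belongs to $\mathcal F_j$. On $\mathcal G_j$, the intensities of $B_j$ and $B_{j+1}$ have ratio $1+o(1)$. Hence $W\succeq(1-2\eta)I$ for large $j$, and the first case of Step 3 applies.

**One cube.** Condition on $\mathcal F_j$ and assume that $\mathcal G_j$ holds. On $U$, the function $\hat r_j$ belongs to $\mathcal P$. So for some $h=\tilde O(\epsilon_1)$,
$$\Delta:=r-\hat r_j=\langle h,\xi\rangle+O(\epsilon_2),\qquad\epsilon_2=\tilde O(n^{-\gamma/D}).$$
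The mean $h'$ of $\tilde h$ is $h+\tilde O(\epsilon_2)$, and $y\sim N(h'/\rho,I)$.

The law $P_1$ of the output therefore has $Q^\circ$-density
$$f_1=\mathbb E\Big[\exp\Big(\frac{\langle h',G\rangle}\rho-\frac{|h'|^2}{2\rho^2}\Big)\,\Big|\,\omega\Big].$$
The exponential differs from $1+\langle h',G\rangle/\rho$ by $O(|h'|^2)$ in $L^2$. Lemma 6 then gives
$$\|f_1-1-\langle h,S\rangle\|_{L^2(Q^\circ)}=\tilde O(\epsilon_2+\epsilon_1^2).$$

Let $P_2$ be the Poisson law on $U$ with the ideal intensity $ne^r=\lambda e^\Delta$. Its restriction to regular configurations has $Q^\circ$-density
$$f_2=Q(\text{regular})\exp\Big(\sum_{a\in\omega}\Delta(a)-\int_U(e^\Delta-1)\lambda\Big)=1+\langle h,S\rangle+\tilde O(\epsilon_2+\epsilon_1^2).$$
This estimate is uniform, because regular configurations have $O(j)$ points. In particular, $f_2\ge1/2$ for large $j$.

Using $x\log(x/y)\le(x-y)+(x-y)^2/y$, we obtain
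$$\mathrm{KL}(P_1\|P_2)\le P_2(\text{irregular})+2\|f_1-f_2\|_{L^2(Q^\circ)}^2=\tilde O(\epsilon_2^2+\epsilon_1^4).\tag{8}$$

Outside $\mathcal G_j$, the function $\Delta$ is still bounded, so $|h'|^2$ and $|\log f_2|$ are $O(j)$. Data processing gives $\mathrm{KL}(P_1\|Q^\circ)\le|h'|^2/(2\rho^2)$. Thus $\mathrm{KL}(P_1\|P_2)=O(j)$, and this event contributes negligibly.

**Summation.** There are at most $n$ cubes. So the expected conditional divergence of $B_{j+1}$ from a randomly ordered Poisson process of intensity $ne^r$ is
$$\tilde O\big(n^{(D-2\gamma)/D}+n^{(D-2\gamma)/(D+2\gamma)}\big).$$

Such a Poisson block consists of an independent number of i.i.d. draws from $p$. Concatenating independent blocks, and then appending further independent draws, gives an i.i.d. sequence from $p$. Under our policy, regularity ensures that the blocks through some deterministic $J$ with $n_J=O(T)$ contain at least $T$ actions.

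By the chain rule and data processing, $\mathcal{QR}_T$ is at most $O(1)$ plus the sum of the last display over $j\le J$. If $\gamma>D/2$, the series converges. Otherwise its first term dominates, and the sum is $\tilde O(T^{1-2\gamma/D})$.

For arbitrary $\sigma$, keep Step 1 and draw each configuration directly from $Q^\circ$. Then $f_1=1$ and $f_2=1+\tilde O(\epsilon_1)$, so (8) becomes $\tilde O(\epsilon_1^2)$. The same summation gives $\tilde O(T^{D/(2\gamma+D)})$. ∎

## G PROOF OF THEOREM 6

Part (1) and the upper bound in part (2) follow from Theorems 1, 4 and 5.

For part (3), pull each sampled arm $\lceil\sigma^2\rceil$ times in total, and pass the average to Algorithm 1. The averaged noise is $1$-subgaussian, so part (1) applies.

For the lower bound in part (2), let $A$ be the measurable set of parameters for which the following two statements hold.

- The empirical first and second moments of $\phi(a_t)$ converge in probability to those under $p$.
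- $t^{-1/2}\sum_{i<t}(\phi(a_i)-m(\theta))$ converges in law to $N(0,F(\theta))$.

Since $\phi$ is bounded, $A$ contains every parameter that admits a coupling with $M_T/\sqrt T\to0$ in probability.

Suppose that $A$ has positive measure. Apply Lemma 3 with $z=\frac1t\sum_{i<t}\xi(a_i)$. By dominated convergence, $\mathbb P_\Pi(\mathcal D_t)\to1$, and the left side of the lemma has limit at most $\mathbb E_\Pi\operatorname{tr}\nabla^2\Lambda(h)=d+O(\epsilon)$. Letting $\epsilon\to0$ gives $d\ge d\sigma^2$, which contradicts $\sigma>1$. ∎
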